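\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Design-based data integration without record linkage: a square-root threshold for binary outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-probability sample can be used without a selection model if its members are removed from the frame and the remaining units are surveyed. This requires knowing who the members are. We ask how much of the gain survives when the outcome is binary and the source reports only the numbers of participants and of positive participants in each cell of the frame. We allow all sequential designs and all estimators, and obtain two results. First, under a small-sampling-fraction condition, we determine the minimax mean squared error for any reported table up to absolute constants. Second, when fixed cells are replicated and the sample grows with vanishing sampling fraction, we characterize the exact minimax constant. For cells of even size $k\ge80$ with $z$ missing units and half of the participants positive, the source lowers this constant if $z<\sqrt k$, and does not lower it at all if $z\ge2\lceil\sqrt{6k}\rceil$. In that limit, a balanced source covering $95\%$ of cells of size $10\,000$ divides the minimax risk by at least $400$ when it is linked, and gives no first-order gain when it is not.
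\end{abstract}

\section{Introduction}

Administrative and voluntary sources often cover most of a population. High coverage does not remove selection bias \citep{meng}, and the usual weighting and doubly robust corrections assume that selection is ignorable given auxiliary variables \citep{clw}.

\citet{cbk} avoid this assumption. They treat the non-probability sample as a certainty stratum and draw a probability sample from its complement. If the source covers a fraction $f$ of the population, this can multiply the variance by about $(1-f)^2$, whatever the selection mechanism. Their method does, however, use information that its weighting competitors do not need: the participants must be identified on the frame. A natural improvement would obtain a similar gain from records that carry only auxiliary variables and outcomes. We determine how far this is possible for a binary outcome and categorical auxiliary variables.

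Our first result gives the \emph{order} of the minimax risk when sampling fractions are small. If $z$ of the $k$ units in a cell are missing from the source, the cell total is known to within $\pm z/2$. What matters is how this half-width compares with the binomial standard deviation of the total, which is at most $\sqrt k/2$. Below that level it is optimal, up to a constant, to survey whole cells, participants included. Above it, one may as well survey single units and use the source only for centering and allocation.

Our second result gives the \emph{exact constant} when fixed cells are replicated and the sampling fraction vanishes. For balanced cells of even size $k\ge80$, the benefit of the source reaches zero at a finite number of missing units, between $\sqrt k$ and about $5\sqrt k$. Beyond that point no strategy, however adaptive or biased, has a smaller limiting worst-case risk than one that ignores the source.

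The closest statistical work is that of \citet{kimtam}, who classify sampled units as members or non-members when matching is not possible. Our lower bounds apply to every such procedure that uses the cell label and the outcome. The closest mathematical work is that of \citet{bb} on query complexity. For blocks of $k$ bits whose sum is promised to be $k/2\pm\sqrt k$, their analysis shows that, up to constants, two ways of reading a block suffice: sampling single bits, and reading it in full. They also use hard distributions under which information grows at most linearly with the expected number of queries, and we use the same principle. What we add is the treatment of arbitrary tables, the exact constant, and the exact vanishing of the gain.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} describes a simple strategy. Section~\ref{sec:theory} contains the minimax results, which Section~\ref{sec:num} illustrates. Section~\ref{sec:concl} discusses their limits. All proofs are in the appendix.

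\section{Basic setup and review of literature}\label{sec:setup}

\subsection{Setup and notation}

The population $U$ has $N$ units with outcomes $y_i\in\{0,1\}$, and the target is $Y=\sum_{i\in U}y_i$. The auxiliary variables on the frame divide $U$ into cells. Cell $c$ has $k_c$ units and total $T_c$.

A non-probability sample $S_{np}$ is selected by an unknown mechanism that may depend on all outcomes. In cell $c$ it misses $z_c$ units and contains $j_c$ positive units. The statistician receives the table $(k_c,z_c,j_c)_c$, which is equivalent to the records of $S_{np}$ without identifiers. We write $N_1=\sum_cz_c$. The table gives the familiar bounds \citep{manski}
\[
T_c\in\Omega_c=\{j_c,\dots,j_c+z_c\}.
\]
Let $\mathcal Y$ be the set of outcome vectors satisfying these bounds. Every $y\in\mathcal Y$ produces the table under some mechanism, since each cell then has at least $j_c$ ones and $k_c-z_c-j_c$ zeros. A supremum over $\mathcal Y$ is therefore a supremum over all populations and mechanisms compatible with the table.

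A \emph{strategy} selects units from $U$ one at a time and observes their outcomes, but not their membership in $S_{np}$. Selection and stopping may be randomized and may depend on the table and on all earlier observations. The strategy ends with an arbitrary estimate $\hat Y$. For $n>0$, let
\[
R_n=\inf\ \sup_{y\in\mathcal Y}E_y(\hat Y-Y)^2,
\]
where the infimum is over strategies whose expected sample size is at most $n$ for every $y\in\mathcal Y$.

\subsection{Linked frameworks and their limitations}

Three benchmarks follow from equal-probability Poisson sampling and the difference estimator centered at $1/2$. Their worst-case variances are at most
\begin{equation}\label{eq:bench}
\frac{N_1^2}{4n},\qquad \frac{NN_1}{4n},\qquad \frac{N^2}{4n}.
\end{equation}
The first samples only the complement of $S_{np}$, as in \citet{cbk} and \citet{hs}. The second samples from $U$ and learns the membership of each sampled unit, as in \citet{kimtam}. The third ignores $S_{np}$. Only the third is available in our setting.

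Classical minimax theory treats bounded variance or bounded outcomes \citep{bl,hl}. \citet{al} find the exact minimax design-unbiased strategy, among non-sequential designs, when each \emph{unit} lies in a known interval. That result describes what linkage provides. An unlinked source constrains only \emph{sums} of units, so one observation carries information about the others in its cell, and sequential designs can exploit this dependence. Ambiguous linkage within cells has also been studied for randomized experiments \citep{ff}. We know of no earlier lower bound for $R_n$.

\section{Proposed method}\label{sec:method}

Let $t_c$ be the point of the real interval $[j_c,j_c+z_c]$ nearest to $k_c/2$, and put
\begin{equation}\label{eq:gamma}
d_c=\frac{t_c(k_c-t_c)}{k_c},\qquad
\sigma_c=\min\{z_c/2,\sqrt{d_c}\},\qquad
\gamma_c=\sigma_c\sqrt{k_c}.
\end{equation}
Thus $d_c$ is the largest binomial variance allowed by the table. Given a probability $\pi_c$, we treat the cells independently, each in one of two ways.

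\begin{description}
\item[Whole-cell sampling] is used if $z_c/2\le\sqrt{d_c}$. With probability $\pi_c$, survey the entire cell. Writing $I_c$ for the indicator of this event, set
\[
\hat T_c=j_c+z_c/2+\frac{I_c}{\pi_c}\,(T_c-j_c-z_c/2).
\]
\item[Unit sampling] is used otherwise. Include each unit independently with probability $\pi_c$, obtaining a sample $S_c$, and set
\[
\hat T_c=t_c+\frac1{\pi_c}\sum_{i\in S_c}(y_i-t_c/k_c).
\]
\end{description}

Both estimators are design-unbiased, use $k_c\pi_c$ units on average, and satisfy
\begin{equation}\label{eq:var}
V(\hat T_c)\le(1/\pi_c-1)\,\sigma_c^2 .
\end{equation}
For whole-cell sampling this is immediate. For unit sampling, put $p=t_c/k_c$. The sum of $(y_i-p)^2$ over the cell equals $d_c+(T_c-t_c)(1-2p)$, which is at most $d_c$ by the choice of $t_c$.

It remains to allocate the sample. Cells with $z_c/2\le\gamma_c/\sqrt n$ are not sampled and are estimated by $j_c+z_c/2$. The others receive the Neyman allocation
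\begin{equation}\label{eq:alloc}
\pi_c=\min\Big\{1,\frac{n\gamma_c}{k_c\Gamma}\Big\},
\end{equation}
where $\Gamma$ is the sum of $\gamma_c$ over these remaining cells. The estimate of $Y$ is the sum of the cell estimates.

\section{Statistical properties}\label{sec:theory}

The lower bounds reduce to a question about one cell, so we drop the index $c$ when only one cell is involved. Draw $T$ from a distribution $q$ on $\Omega$, and let $\xi_1,\dots,\xi_k$ be a uniformly random arrangement of $T$ ones and $k-T$ zeros. Let $\cF_t$ be generated by $\xi_1,\dots,\xi_t$. For a function $\psi$ on $\Omega$, put $M_t=E_q\{\psi(T)\mid\cF_t\}$. We say that $(q,\psi)$ has \emph{information rate} $\iota$ if
\begin{equation}\label{eq:rate}
E_qM_\tau^2\le\iota\,E_q\tau\qquad\text{for every stopping time }0\le\tau\le k.
\end{equation}
The case $\tau=0$ forces $E_q\psi=0$. The left side of \eqref{eq:rate} is the Fisher information, at $\theta=0$, that the stopped sample carries about the family $q(1+\theta\psi)$.

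\subsection{Minimax risk up to constants}

The first lemma adapts the van Trees inequality \citep{gl} to sequential designs and to a target that is itself random under the prior.

\begin{lemma}[From one cell to the population]\label{lem:vt}
For each cell choose a pair $(q_c,\psi_c)$ such that:
\begin{itemize}
\item[\textnormal{(L1)}] $|\psi_c|\le1$, and the pair has information rate $\iota$, the same for all cells;
\item[\textnormal{(L2)}] $q_c$ is supported in an interval of length $2\Delta_c$.
\end{itemize}
Let $\mu_c=E_{q_c}\{T_c\psi_c(T_c)\}$, $0<\eta<1$ and $B=\sqrt{n\iota}/(1-\eta)$. Then
\[
\sqrt{R_n}\ \ge\ \frac{\sum_c\mu_c-B\big(\sum_c\Delta_c^2\big)^{1/2}}{(B^2+10/\eta^2)^{1/2}} .
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:vt}.

\begin{lemma}[Two possible totals]\label{lem:two}
Let $q$ be uniform on $\{A,A+w\}\subset\{0,\dots,k\}$, where $w\ge1$, and let $\psi(A)=-1$ and $\psi(A+w)=1$. Put
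\[
u=\frac{(A+w/2)(k-A-w/2)}{k},\qquad a=\frac{w}{2\sqrt u}.
\]
Then $(q,\psi)$ has information rate $K_0(1+a)^2/k$ for an absolute constant $K_0\ge1$. If $u\to\infty$ and $w/u\to0$, then $K_0$ can be replaced by $1+o(1)$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:two}.

\medskip
For small $a$ this rate is of order $1/k$, the rate of reading the whole cell. For large $a$ it is of order $a^2/k$, the rate of reading one unit. These are the two methods of Section~\ref{sec:method}.

\begin{theorem}[Order of the minimax risk]\label{th:order}
For any table and any $n>0$, let
\[
W=\sum_c\min\{z_c/2,\ \gamma_c/\sqrt n\}.
\]
The strategy of Section~\ref{sec:method} has mean squared error at most $W^2$ on $\mathcal Y$. There are absolute constants $\kappa_0,\kappa_1>0$ such that, whenever
\begin{equation}\label{eq:small}
\sum_c\sigma_c^2\min\{1,n/k_c\}\le\kappa_0W^2,
\end{equation}
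we have $\kappa_1W^2\le R_n\le W^2$. If all cells have the same $(k,z,j)$, then \eqref{eq:small} holds for all $n\le\kappa_0N$.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:order}.

\medskip
Condition \eqref{eq:small} keeps the survey away from a census of the cells that matter. Some such condition is needed, since $R_N=0$.

\subsection{Exact asymptotic risk}

Define the \emph{price} of a cell by
\begin{equation}\label{eq:price}
\gamma^\star=\sup\big\{E_q\{T\psi(T)\}:\ (q,\psi)\text{ has information rate }1\big\}.
\end{equation}
This is a finite-dimensional problem with finitely many constraints. Its value is finite, because $\tau=k$ gives $E_q\psi^2\le k$. The next theorem shows that Lemma~\ref{lem:vt} loses nothing in the limit.

\begin{theorem}[Exact minimax constant]\label{th:exact}
Suppose that:
\begin{itemize}
\item[\textnormal{(T1)}] the table consists of $H$ copies of a fixed list of cells $c=1,\dots,C$;
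\item[\textnormal{(T2)}] $n\to\infty$ and $n/H\to0$.
\end{itemize}
Then
\[
\frac{nR_n}{H^2}\ \longrightarrow\ \Big(\sum_{c=1}^C\gamma_c^\star\Big)^2,
\]
and the limit is attained by design-unbiased strategies.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:exact}.

\medskip
Only the table is replicated in (T1); the outcomes may differ between copies. By \eqref{eq:bench}, ignoring the source corresponds to the price $k/2$. To show that this price cannot be lowered, we need a prior under which no stopping rule gathers information faster than the first observation does.

\begin{lemma}[Three possible totals]\label{lem:three}
Let $k$ be even and let $h$ be a positive integer with $6k\le h^2\le k^2/12$. Let $q$ be uniform on $\{k/2-h,\,k/2,\,k/2+h\}$, let $\psi(T)=2T-k$, and put $v_0=E_q\psi^2$. Then $(q,\psi)$ has information rate $v_0^2/k^2$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:three}.

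\begin{theorem}[The square-root threshold]\label{th:price}
Consider a cell with $z\ge1$, and let $d$ and $\gamma$ be as in \eqref{eq:gamma}.
\begin{itemize}
\item[\textnormal{(i)}] $\kappa_2\gamma\le\gamma^\star\le\gamma$ for an absolute constant $\kappa_2>0$. In particular, $\gamma^\star<k/2$ if $z<\sqrt k$.
\item[\textnormal{(ii)}] As $d\to\infty$, uniformly over cells,
\[
\gamma^\star\ge\{1-o(1)\}\,\frac{\sqrt k}{2/z+1/\sqrt d}.
\]
Hence $\liminf\gamma^\star/\gamma\ge1/2$, and $\gamma^\star/\gamma\to1$ if also $z^2/d\to0$ or $z^2/d\to\infty$.
\item[\textnormal{(iii)}] If $k\ge80$ is even and $\Omega$ contains both points $k/2\pm\lceil\sqrt{6k}\rceil$, then $\gamma^\star=k/2$ exactly.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:price}.

\begin{remark}
The table enters only through the intervals $\Omega_c$. Suppose that a sensitivity assumption on the selection mechanism confines each $T_c$ to a shorter integer interval. Then all three theorems hold with $j_c$ and $z_c$ replaced by its left endpoint and its length.
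\end{remark}

\section{Numerical illustration}\label{sec:num}

Consider identical balanced cells, with $j=(k-z)/2$ and coverage $f=1-z/k$. Then $d=k/4$. Under (T1)--(T2), the minimax risk relative to $N^2/(4n)$ tends to $(2\gamma^\star/k)^2$, which is of order
\[
\min\{1,\ k(1-f)^2\}.
\]
With linkage, \eqref{eq:bench} gives $(1-f)^2$. Removing the identifiers thus costs a factor of the order of the cell size, until nothing of the gain is left. Table~\ref{tab} gives examples. Its second row uses the $70\%$ coverage of the simulations of \citet{cbk}.

\begin{table}[ht]
\centering
\caption{Limiting minimax risk relative to $N^2/(4n)$ for identical balanced cells. The entries follow from \eqref{eq:bench} and Theorems~\ref{th:exact} and~\ref{th:price}.}\label{tab}
\begin{tabular}{rrrlll}
\hline
$k$ & $z$ & Coverage & Linked to frame & Linked in sample & Unlinked\\
\hline
100 & 2 & $98\%$ & $\le0.0004$ & $\le0.02$ & $\le0.04$\\
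300 & 90 & $70\%$ & $\le0.09$ & $\le0.30$ & $=1$\\
10\,000 & 20 & $99.8\%$ & $\le0.000004$ & $\le0.002$ & $\le0.04$\\
10\,000 & 500 & $95\%$ & $\le0.0025$ & $\le0.05$ & $=1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

The certainty-stratum method needs no selection model, but its efficiency depends on linkage. For binary outcomes and small sampling fractions, an unlinked source improves the order of the risk over stratified unit sampling only through cells whose number of missing units is small compared with the binomial standard deviation. In those cells an order-optimal design surveys participants again. The overlap that a linked design avoids is here the means of learning about the non-participants.

Two questions remain. For balanced cells of even size $k\ge80$, we locate the number of missing units at which the gain vanishes only between $\sqrt k$ and $2\lceil\sqrt{6k}\rceil$. We also do not treat record-level files with continuous outcomes, where the recorded values may themselves help to identify participants.

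\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:vt}}\label{app:vt}

\begin{proof}
Fix a strategy and let $\omega$ denote its randomization. We may assume $0\le\hat Y\le N$. For $|\theta|\le\eta$, let $P_\theta$ make the cells independent, with $T_c\sim q_c(1+\theta\psi_c)$ and outcomes arranged uniformly within cells. This prior is supported on $\mathcal Y$.

By exchangeability, we may suppose that the successive values seen in cell $c$ are $\xi_{c,1},\xi_{c,2},\dots$, whichever units are chosen. Let $\tau_c$ be the number seen, and let $M_c$ be the martingale of that cell at time $\tau_c$. Let $\cG_c$ be generated by $\omega$ and the complete sequences of the other cells. Conditionally on $\cG_c$, $\tau_c$ is a stopping time for cell $c$.

Given $\omega$, the occurrence of a particular record of observations is an intersection of events, one for each cell. The posterior therefore factorizes, and the data have likelihood ratio $\prod_c(1+\theta M_c)$ with respect to $P_0$. Their score is $\sum_cU_c$, where $U_c=M_c/(1+\theta M_c)$.

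The same formula holds with a separate parameter in each cell, so $E_0\prod_c(1+\theta_cM_c)=1$ identically. Taking a mixed derivative gives $E_\theta U_cU_{c'}=0$ for $c\ne c'$. Optional stopping gives $E_\theta(U_c\mid\cG_c)=E_0(M_c\mid\cG_c)=0$. Hence $E_\theta U_c=0$, and $E_\theta T_{c'}U_c=0$ for $c'\ne c$. By (L1),
\[
E_\theta(U_c^2\mid\cG_c)=E_0\Big(\frac{M_c^2}{1+\theta M_c}\,\Big|\,\cG_c\Big)
\le\frac{\iota E_0(\tau_c\mid\cG_c)}{1-\eta}
\le\frac{\iota E_\theta(\tau_c\mid\cG_c)}{(1-\eta)^2}.
\]
Since $\sum_cE_\theta\tau_c\le n$, we obtain $\sum_cE_\theta U_c^2\le B^2$.

Now draw $\theta$ from the density $\lambda(\theta)=\eta^{-1}\cos^2\{\pi\theta/(2\eta)\}$ on $[-\eta,\eta]$, whose Fisher information is $\pi^2/\eta^2<10/\eta^2$. Put $Z=\lambda'(\theta)/\lambda(\theta)+\sum_cU_c$. Then $EZ^2\le B^2+10/\eta^2$, and $E\hat YZ=\int(\lambda E_\theta\hat Y)'\,d\theta=0$. Integration by parts also gives $E(Y\lambda'/\lambda)=-\sum_c\mu_c$. Therefore
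\[
E(\hat Y-Y)Z=\sum_c\mu_c-\sum_cET_cU_c .
\]
Centering $T_c$ at the midpoint of the interval in (L2) shows that $|ET_cU_c|\le\Delta_c(EU_c^2)^{1/2}$. The last sum is thus at most $B(\sum_c\Delta_c^2)^{1/2}$. The Cauchy--Schwarz inequality now bounds the average risk from below, and hence also the maximum risk.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

\begin{proof}
For $t<k$, write $r=k-t$ and
\[
p_t=P(\xi_{t+1}=1\mid\cF_t)=\frac{A+w(1+M_t)/2-\sum_{i\le t}\xi_i}{r}.
\]
Let $b=p_0(1-p_0)$, so that $u=kb$ and $w^2=4a^2kb$. Since $\min(p_0,1-p_0)\ge w/(2k)$, we have $u\ge w/4$.

The conditional covariance of $\psi(T)$ and $\xi_{t+1}$ is $w(1-M_t^2)/(2r)$. As $\xi_{t+1}$ is binary, for $0<p_t<1$ and $r\ge2$ we get
\[
M_{t+1}-M_t=\frac{w(1-M_t^2)(\xi_{t+1}-p_t)}{2rp_t(1-p_t)},\qquad
p_{t+1}-p_t=\frac{\frac w2(M_{t+1}-M_t)-(\xi_{t+1}-p_t)}{r-1}.
\]
Both are martingale increments. The two terms being subtracted in the last numerator have the same sign. Writing $V_t$ for the conditional variance of $M_{t+1}$, we obtain
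\begin{equation}\label{eq:incr}
V_t\le\frac{w^2}{4r^2p_t(1-p_t)},\qquad
V(p_{t+1}\mid\cF_t)\le\frac{p_t(1-p_t)+w^2V_t/4}{(r-1)^2}.
\end{equation}

Fix $0<\eps\le1/4$ and suppose that $k\ge\eps^{-2}$. Put $\delta=\eps+(1-2\eps)a/(1+a)$. Let $\nu$ be the first $t$ such that $t\ge(1-\delta)k$ or $|p_t-p_0|\ge\eps b$. Then
\[
k-\nu>\delta k-1\ge(1-\eps)\delta k\ge\eps k/2.
\]
For $t<\nu$ we have $r\ge\eps k$, $r-1\ge\eps k/2$ and $|p_t(1-p_t)-b|<\eps b$. For such $t$, \eqref{eq:incr} gives
\[
V_t\le\frac{a^2k}{(1-\eps)r^2},\qquad
V(p_{t+1}\mid\cF_t)\le\frac{8b(1+a^4)}{\eps^4k^2}.
\]

Let $\tau'=\min(\tau,\nu)$. Comparison with an integral gives $\sum_{t<\tau'}(k-t)^{-2}\le\tau'/\{k(k-\tau')\}$. Summing the conditional variances, and applying Chebyshev's inequality to $p_{\tau'}$, we find
\[
EM_{\tau'}^2\le\frac{a^2E\tau}{(1-\eps)^2\delta k},\qquad
P(|p_{\tau'}-p_0|\ge\eps b)\le\frac{8(1+a^4)E\tau}{\eps^6ku}.
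\]
We have $M_\tau^2\le M_{\tau'}^2+1\{\tau>\nu\}$. On $\{\tau>\nu\}$, either $\tau\ge(1-\delta)k$ or $|p_{\tau'}-p_0|\ge\eps b$. Markov's inequality for the first event yields
\[
EM_\tau^2\le\Big\{\frac1{1-\delta}+\frac{a^2}{(1-\eps)^2\delta}+\frac{8(1+a^4)}{\eps^6u}\Big\}\frac{E\tau}{k}.
\]
Now use $1-\delta\ge(1-2\eps)/(1+a)$, $\delta\ge(1-2\eps)a/(1+a)$ and $a^2/u=w^2/(4u^2)$. This gives
\begin{equation}\label{eq:final2}
EM_\tau^2\le\Big\{\frac1{(1-2\eps)^2}+\frac8{\eps^6}\Big(\frac1u+\frac{w^2}{4u^2}\Big)\Big\}\frac{(1+a)^2}{k}\,E\tau .
\end{equation}

For $k\ge16$, take $\eps=1/4$. Since $u\ge w/4\ge1/4$, the braces in \eqref{eq:final2} are bounded by an absolute constant. For $k<16$, the bound $M_\tau^2\le\tau$ suffices. Finally, if $u\to\infty$ and $w/u\to0$, then $k\ge4u\to\infty$ and the braces tend to $(1-2\eps)^{-2}$ for each fixed $\eps$. Letting $\eps\downarrow0$ proves the last claim.
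\end{proof}

\subsection{Proof of Theorem~\ref{th:order}}\label{app:order}

\begin{proof}
\emph{Upper bound.} The allocation \eqref{eq:alloc} has expected size at most $n$. By \eqref{eq:var}, a sampled cell contributes variance at most $\gamma_c\Gamma/n$, so the total variance is at most $\Gamma^2/n$. The absolute bias is at most the sum of $z_c/2$ over unsampled cells, which equals $W-\Gamma/\sqrt n$. The mean squared error is therefore at most $W^2$.

\emph{Placing the prior.} Cells with $z=0$ have known totals, and we give them $\psi=0$ and $\Delta=0$. In any other cell, and for any integer $1\le w\le z$, choose $A,A+w\in\Omega$ so that $[A,A+w]$ contains the point $t_c$ of \eqref{eq:gamma}. The function $t(k-t)/k$ is $1$-Lipschitz on $[0,k]$. Together with $u\ge w/4$, this gives
\begin{equation}\label{eq:place}
d-w/2\le u\le d,\qquad u\ge d/3,\qquad d\ge1/4 .
\end{equation}

\emph{Lower bound.} Let $L=1280K_0$ and $n'=Ln$. Put $m_c=\min\{z_c/2,\gamma_c/\sqrt{n'}\}$ and $W'=\sum_cm_c$, so that $W'\ge W/\sqrt L$. In each cell with $z\ge1$, define
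\[
\alpha=\min\{1,k/n'\}^{1/2},\qquad
\beta=(d\max\{1,k/n'\})^{1/2},\qquad
w=\min\{z,\lceil2\beta\rceil\}.
\]
Checking the cases $k\le n'$ and $k>n'$ shows that $\alpha\min(z/2,\beta)=m$. Since $\beta\ge1/2$,
\[
\min(z/2,\beta)\le w/2\le2\min(z/2,\beta).
\]
Use the pair of Lemma~\ref{lem:two} with $\psi$ multiplied by $\alpha$. Then $\mu=\alpha w/2\ge m$. By \eqref{eq:place}, $a^2\le12\max\{1,k/n'\}$, so $(1+a)^2\le20\max\{1,k/n'\}$. Every cell therefore has information rate $\iota=20K_0/n'$. With $\eta=1/2$, Lemma~\ref{lem:vt} applies with $B=1/4$.

Let $F$ be the left side of \eqref{eq:small}. If $k_c>n'$, then $\Delta_c=w_c/2\le2m_c$. If $k_c\le n'$, then $\Delta_c^2\le4\sigma_c^2\le4L\sigma_c^2\min\{1,n/k_c\}$. Hence $(\sum_c\Delta_c^2)^{1/2}\le2W'+2\sqrt{LF}$, and the numerator in Lemma~\ref{lem:vt} is at least $(W'-\sqrt{LF})/2$. If $F\le W^2/(4L^2)$, this is at least $W/(4\sqrt L)$. The denominator is below $7$. We may thus take $\kappa_0=1/(4L^2)$ and $\kappa_1=1/(784L)$.

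For $H$ identical cells, $W\ge H\sigma\min\{1,k/n\}^{1/2}$ and $F=H\sigma^2\min\{1,n/k\}$. It follows that $F\le(n/N)W^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\begin{proof}
\emph{Lower bound.} For each cell of the list choose a pair $(q_c,\psi_c)$ of information rate $1$. Choose a fixed $\alpha>0$ with $\alpha|\psi_c|\le1$ for all $c$. Apply Lemma~\ref{lem:vt} to the pairs $(q_c,\alpha\psi_c)$ in all copies, with $\iota=\alpha^2$. The subtracted term in the numerator is $O(\sqrt{nH})=o(H)$, and the denominator is asymptotic to $\alpha\sqrt n/(1-\eta)$. Hence
\[
\liminf\frac{\sqrt{nR_n}}H\ge(1-\eta)\sum_{c=1}^CE_{q_c}(T_c\psi_c).
\]
Let $\eta\downarrow0$ and take the supremum over the pairs.

\emph{A dual problem for one cell.} A \emph{scheme} is a finite family of triples $(\nu_l,\tau_l,\phi_l)$, where $\nu_l\ge0$, $\tau_l$ is a stopping time and $\phi_l$ is $\cF_{\tau_l}$-measurable. Write $E_T$ for expectation given $T$. A scheme defines two vectors in $\mathbb R^\Omega$:
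\[
g(T)=\sum_l\nu_lE_T\phi_l,\qquad b(T)=\sum_l\nu_lE_T(\phi_l^2+\tau_l).
\]
The pairs $(g,b)$ form a convex cone. Let $\Phi(g)$ be the infimum of $\max_Tb(T)$ over schemes with first vector $g$. It is nonnegative and sublinear. It is finite, since we may take $\tau=k$ and $\phi=g(T)$. We claim that $\Phi(g_0)\le2\gamma^\star$ for $g_0(T)=T$.

By the Hahn--Banach theorem there is a linear form $\ell(g)=\sum_T\ell_Tg(T)$ with $\ell\le\Phi$ and $\ell(g_0)=\Phi(g_0)$. Every scheme satisfies $\max_Tb(T)\ge\ell(g)$. The convex cone of vectors $b-\ell(g)\mathbf 1$ therefore misses the open negative orthant. Separating the two sets gives a probability vector $q$ such that, for all $\tau$ and all $\cF_\tau$-measurable $\phi$,
\begin{equation}\label{eq:dual}
E_q(\phi^2+\tau)\ge\sum_T\ell_TE_T\phi .
\end{equation}
If $q(T_0)=0$, take $\tau=k$ and let $\phi$ be an arbitrary multiple of $1\{T=T_0\}$. This shows that $\ell_{T_0}=0$. We can thus write $\ell_T=2q(T)\psi(T)$, and the right side of \eqref{eq:dual} becomes $2E_q(\psi\phi)$. Taking $\phi=M_\tau$ gives $E_qM_\tau^2\le E_q\tau$. So $(q,\psi)$ has information rate $1$, and $\Phi(g_0)=2E_q(T\psi)\le2\gamma^\star$.

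\emph{The strategy.} Fix $0<\eps<1$. For each cell of the list choose a scheme with $g=g_0$ and $b\le2\gamma_c^\star+\eps$. Put $G=\sum_{c=1}^C(2\gamma_c^\star+\eps)$.

Given a small $\lambda>0$, treat the cells of the population independently. With probability $\lambda\nu_l$, read the cell in random order until $\tau_l$ and report $\phi_l/\lambda$. With the remaining probability, report $0$. The sum of the reports is unbiased for $Y$. Its variance is at most $HV/\lambda$ and its expected sample size is $\lambda HK$, where
\[
V=\frac1H\sum_{\text{cells}}\sum_l\nu_lE_T\phi_l^2,\qquad
K=\frac1H\sum_{\text{cells}}\sum_l\nu_lE_T\tau_l,\qquad V+K\le G.
\]

The number $K$ depends on $y$, so we estimate it first. Survey completely $\lceil\sqrt n\rceil$ copies drawn with replacement, at a cost of $O(\sqrt n)$ units. Each copy contributes to $HK$ a known function of its cell totals, with values in $[0,G]$. The sample mean $\hat K\ge0$ is therefore unbiased for $K$, and $E|\hat K-K|\to0$ uniformly in $y$. Then run the procedure above, with fresh randomization and
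\[
\lambda=\frac{(1-\eps)n}{H(\hat K+\eps)}.
\]
By (T2), eventually $\lambda\sum_l\nu_l\le1$ in every cell, whatever the value of $\hat K$. The total expected sample size is at most
\[
O(\sqrt n)+(1-\eps)n\big(1+E|\hat K-K|/\eps\big),
\]
which is eventually below $n$ for all $y$. The estimator is conditionally unbiased given $\hat K$, so its variance is at most
\[
\frac{H^2V(K+\eps)}{(1-\eps)n}\le\frac{H^2(G+\eps)^2}{4(1-\eps)n}.
\]
Letting $\eps\downarrow0$ sufficiently slowly completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}

\begin{proof}
We show that the early observations become less informative than the first, and that the accumulated shortfall covers everything that can be learned later. Put $w=2h$ and $e=w/k$, so that $e^2\le1/3$, $ke^2\ge24$ and $v_0=2w^2/3$. Put $\iota=v_0^2/k^2$ and $t_0=\lfloor6/e^2\rfloor+1$. Then $t_0\le k/4+1\le k/2$. For $t\le t_0$ write $s=s_t=te^2/6$.

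\emph{Posterior moments.} Suppose that the first $t$ values contain $x$ ones. The likelihood ratios of $T=k/2\pm h$ to $T=k/2$ are
\[
L_\pm=\prod_{i=0}^{x-1}\Big(1\pm\frac w{k-2i}\Big)_+\ \prod_{i=0}^{t-x-1}\Big(1\mp\frac w{k-2i}\Big)_+ .
\]
Let $S=L_++L_-$ and $Q=(L_+L_-)^{1/2}$. Then $S\ge2Q$ and
\[
Q\le(1-e^2)^{t/2}\le\exp(-3s)\le1/(1+3s).
\]
We have $M_t=w(L_+-L_-)/(1+S)$. Writing $\rho v_0$ for the posterior variance of $\psi(T)$,
\[
\frac{M_t^2}{w^2}=\frac{S^2-4Q^2}{(1+S)^2},\qquad
\rho=\frac32\,\frac{S+4Q^2}{(1+S)^2}.
\]
Since $2Q^2\le1+Q\le1+S/2$, the sum of these two expressions is at most $1$. Thus
\begin{equation}\label{eq:mean}
M_t^2\le w^2(1-\rho).
\end{equation}
The derivative of $\rho$ in $S$ has the sign of $1-S-8Q^2$. If $Q\ge1/4$, it is nonpositive for $S\ge2Q$, so $\rho\le3Q/(1+2Q)\le1/(1+s)$. If $Q<1/4$, then $\rho\le\frac32(S+1/4)/(1+S)^2\le1/2$. In both cases,
\begin{equation}\label{eq:rho}
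\rho\le\max\{1/(1+s),\,1/2\}.
\end{equation}

\emph{Early observations.} Let $t<t_0$, so that $s\le1$. Put $r=k-t$ and $D=2x-t$. Given $T$ and $\cF_t$, the variable $2\xi_{t+1}-1$ has mean $\{\psi(T)-D\}/r$. Given $\cF_t$ alone, it therefore has covariance $\rho v_0/r$ with $\psi(T)$ and variance $1-(M_t-D)^2/r^2$. As it takes only two values, the conditional variance of $M_{t+1}$ is
\[
V_t=\frac{\rho^2v_0^2}{r^2-(M_t-D)^2}.
\]
The formula for $L_\pm$ shows that $M_tD\ge0$, so $(M_t-D)^2\le M_t^2+t^2$. Also $r^2-t^2=k^2-2kt$, and $2t/k=12s/(ke^2)\le s/2$. By \eqref{eq:mean}, the denominator is at least
\[
k^2\{1-s/2-(1-\rho)/3\}>0.
\]
The resulting bound on $V_t$ increases with $\rho$. Inserting $\rho\le1/(1+s)$ from \eqref{eq:rho} gives
\begin{equation}\label{eq:early}
\frac{V_t}\iota\le\frac1{1+7s/6-s^2/3-s^3/2}\le\frac1{1+s/3}\le1-\frac s4 .
\end{equation}

\emph{Later observations.} Let $v_{t_0}$ be the posterior variance of $\psi(T)$ at time $t_0$. Since $t_0e^2>6$, \eqref{eq:rho} gives
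\[
v_{t_0}\le\frac{v_0}2=\frac{3\iota}{4e^2}\le\frac{\iota t_0}8,
\qquad\text{while}\qquad
\sum_{t<t_0}\frac{s_t}4=\frac{e^2t_0(t_0-1)}{48}\ge\frac{t_0-1}8 .
\]
By orthogonality of martingale increments,
\[
EM_\tau^2\le E\Big[\sum_{t<\min(\tau,t_0)}V_t+1\{\tau>t_0\}\,v_{t_0}\Big].
\]
If $\tau\le t_0$, the bracket is at most $\iota\tau$ by \eqref{eq:early}. If $\tau>t_0$, it is at most $\iota\{t_0-(t_0-1)/8+t_0/8\}=\iota(t_0+1/8)\le\iota\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:price}}\label{app:price}

\begin{proof}
For $H$ copies of the cell, Theorem~\ref{th:order} gives $R_n\le H^2\gamma^2/n$. Theorem~\ref{th:exact} then gives $\gamma^\star\le\gamma\le\min\{z\sqrt k,k\}/2$.

For the lower bounds, place the pair of Lemma~\ref{lem:two} as in \eqref{eq:place}, and rescale $\psi$ to have information rate $1$. Then \eqref{eq:price} yields
\begin{equation}\label{eq:harm}
\gamma^\star\ge\frac{(w/2)\sqrt k}{\sqrt{K_0}\,(1+a)}=\frac{\sqrt k}{\sqrt{K_0}\,(2/w+1/\sqrt u)}.
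\end{equation}

For (i), take $w=\min\{z,\lceil2\sqrt d\rceil\}$. Then $2/w\le1/\sigma$ and $1/\sqrt u\le\sqrt3/\sigma$, so $\kappa_2=1/(3\sqrt{K_0})$ works.

For (ii), take $w=\min\{z,\lceil d^{3/4}\rceil\}$. By \eqref{eq:place}, $u/d\to1$ and $w/u\to0$, so $K_0$ in \eqref{eq:harm} may be replaced by $1+o(1)$. Moreover $2/w\le2/z+o(1/\sqrt d)$. This proves the displayed bound, and its consequences follow from $\gamma=\sqrt k/\max\{2/z,1/\sqrt d\}$.

For (iii), take $h=\lceil\sqrt{6k}\rceil$. For $k\ge80$ we have $\sqrt{12}\,(\sqrt{6k}+1)\le k$, so Lemma~\ref{lem:three} applies. The function $\psi(T)=k(2T-k)/v_0$ then has information rate $1$, and $E_q(T\psi)=k/2$. Hence $\gamma^\star\ge k/2$.
\end{proof}

\end{document}
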